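# Learning DNF with Membership Queries and Almost No Randomness Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Disjunctive normal form (DNF) expressions can be learned in polynomial time from membership queries under the uniform distribution, but the known algorithms consume polynomially many random bits. We show that $O(\log n+\log^2(s/\epsilon)\log\log(s/\epsilon))$ random bits suffice to learn an $s$-term DNF to error $\epsilon$ in polynomial time. When $\epsilon$ is constant or inverse polylogarithmic, we reduce this to $O(\log n+\log s\,(\log\log s)^3)$ bits, still in polynomial time. At such accuracy, DNF is therefore learnable *deterministically* in time $\mathrm{poly}(n)\,s^{O((\log\log s)^3)}$. Both algorithms are deterministic apart from the choice of one pseudorandom point, by which a fixed set of queries is shifted. We also give lower bounds that limit further improvement.

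**Keywords:** Membership Queries; Disjunctive Normal Form; Uniform Distribution; Derandomization; Fourier Transform.

## 1 Introduction

Jackson's Harmonic Sieve [11] learns DNF in polynomial time from membership queries, and it relies on random sampling at every stage. Bshouty, Jackson and Tamon [4] treated its random bits as a resource alongside time and queries. They counted $\tilde O(ns^2)$ bits, and proposed to replace the factor $n$ by $\log n$ by running Levin's parity-finding algorithm [15] with a small-bias matrix. That proposal does not use the fact that the target is a DNF, and we will see that it cannot work for arbitrary functions.

Later work reduced the number of queries [6], simplified the learner [7], and found heavy Fourier coefficients with $O(n)$ random bits [10]. Decision trees can be learned in polynomial time with no randomness at all [14]. For DNF, as far as we know, no polynomial-time learner with polylogarithmically many random bits was available. Deterministic learning in quasipolynomial time goes back to Sitharam [25]. For $s=\mathrm{poly}(n)$, the best deterministic bound we know is $n^{O(\log n\log\log n)}$, even at constant error. It comes from running Valiant's elimination algorithm [26] on the generator of De, Etesami, Trevisan and Tulsiani [5].

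In this paper we obtain the following learners, all with non-adaptive queries. Here $c$ is any constant.

| Error | Time | Random bits |
|---|---|---|
| any $\epsilon$ | $\mathrm{poly}(n,s,1/\epsilon)$ | $O(\log n+\log^2(s/\epsilon)\log\log(s/\epsilon))$ |
| $\epsilon\ge(\log s)^{-c}$ | $\mathrm{poly}(n,s)$ | $O(\log n+\log s\,(\log\log s)^3)$ |
| $\epsilon\ge(\log s)^{-c}$ | $\mathrm{poly}(n)\,s^{O((\log\log s)^3)}$ | none |

Deterministic running times of the last kind were known for approximate counting [9] and for finding satisfying assignments [24], but those algorithms read the formula. Ours sees only an oracle.

Feeding a pseudorandom generator for DNF into the Sieve is not known to work. The Sieve estimates quantities that depend on its own earlier hypotheses, and these are not small DNF expressions. Our main contribution is a pair of reductions from learning to pseudorandomness that avoid this difficulty (Theorems 6 and 11). Each uses a generator as a black box, calls it once, and costs only polynomial time.

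The first reduction uses Levin's algorithm to predict the Fourier transform of the target on a small affine subspace through the test point. It then recovers the target on that subspace by linear programming, with no boosting. That a DNF is determined by its approximate spectrum was shown by Kalai, Samorodnitsky and Teng [13]; their reconstruction and Feldman's [7] are randomized.

The first reduction needs a generator whose error is inverse polynomial in $s/\epsilon$. The second needs error only $O(\epsilon)$. It splits the variables into blocks as Luby and Veličković do [18], and predicts one block at a time from a Cartesian grid of queries. The grid method is due to Gheorghiu [8], who uses random grids for agnostic learning. We replace his sampling step by a deterministic, one-sided step that works for every labeling of the grid. We then prove that a short seed supplies the required shift.

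Sections 2 and 3 give definitions and background. Sections 4 and 5 present the two learners, Section 6 contains the lower bounds, and Section 7 lists open problems.

## 2 Definitions and Notation

The target $f:\{0,1\}^n\to\{0,1\}$ is a DNF with at most $s$ terms, and $g=1-f$ is the complementary CNF. We assume $s\ge16$ and $\epsilon\le1/2$. The *width* of a formula is the largest number of literals in a term or clause. Logarithms are base 2. An expectation with no named distribution is uniform, and $\mathrm{err}(h)=\Pr[h\ne f]$.

We identify subsets of $[n]$ with vectors. Let $\chi_a(x)=(-1)^{a\cdot x}$, $\hat u(a)=\mathbf E[u\chi_a]$ and $L_1(u)=\sum_a|\hat u(a)|$. The norm $L_1$ is submultiplicative. A distribution $\nu$ is *$\lambda$-biased* if $|\mathbf E_\nu\chi_a|\le\lambda$ for all $a\neq0$.

A *learner* receives $n,s,\epsilon$ and a membership oracle for $f$. It receives no random examples, since these would supply uncounted random bits. With probability at least $3/4$ it must output a deterministic circuit $h$ with $\mathrm{err}(h)\le\epsilon$.

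**Definition 1** *A distribution $\nu$ on $\{0,1\}^n$ is* $(s,\eta)$-faithful *if $|\mathbf E_\nu[C\chi_a]-\mathbf E[C\chi_a]|\le\eta$ for every $a$ and every CNF $C$ with at most $s$ clauses. It is* $(s,\eta)$-generous *if $\mathbf E_\nu C\ge\mathbf EC-\eta$ for every such $C$.*

We use two elementary facts. First, the majority vote of a list of hypotheses has at most twice their average error. Second, for any $[0,1]$-valued function $\psi$ we have, pointwise,

$$|g-\psi|=(g-\psi)+2f\psi. \tag{1}$$

## 3 Sample Space and Approximation Theorems

We rely on the following published results.

**Lemma 1 ([20, 1])** *A $\lambda$-biased distribution on $\{0,1\}^n$ can be sampled from $O(\log(n/\lambda))$ random bits in time $\mathrm{poly}(n,\log(1/\lambda))$.*

**Lemma 2 ([5])** *For some $\lambda=2^{-O(\log^2(s/\eta)\log\log(s/\eta))}$, every $\lambda$-biased $\nu$ satisfies $|\mathbf E_\nu C-\mathbf EC|\le\eta$ for every CNF $C$ with at most $s$ clauses.*

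**Lemma 3 (Lovett, Wu and Zhang [17])** *Every DNF $D$ of width at most $k$ has a subformula $D'$, consisting of at most $(2+\frac1k\log\frac1\delta)^{O(k)}$ of its terms, with $\mathbf ED'\ge\mathbf ED-\delta$.*

**Lemma 4 (Mansour [19]; see [21, Section 4.4])** *If $C$ is a CNF of width at most $k$ and $d\ge1$, then*
$$\sum_{|S|>d}\hat C(S)^2\le2\cdot2^{-\Omega(d/k)}\qquad\text{and}\qquad\sum_{|S|\le d}|\hat C(S)|\le O(k)^d.$$

We also fix an asymptotically good code [12]. This gives a constant $0<\zeta<1$ and explicit vectors $v_1,\dots,v_t\in\{0,1\}^n$, with $t=O(n)$, such that any $a$ can be recovered in deterministic polynomial time from the bits $a\cdot v_i \bmod 2$, even if $\zeta t$ of them are wrong.

## 4 Learning DNF at Arbitrary Accuracy

Throughout this section let
$$\gamma=\frac{\epsilon}{96s},\qquad\theta=\frac{\zeta\epsilon\gamma^2}{4},\qquad\lambda=\frac{\theta^6}{48},\qquad m=\lceil\log(n/\lambda)\rceil.$$

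### 4.1 Flat Cosets

For $\alpha\in GF(2^m)$, let $R_\alpha$ be the $n\times m$ binary matrix whose $i$th row is $\alpha^{i-1}$. If $a\ne0$, then $a^TR_\alpha=\sum_ia_i\alpha^{i-1}$ vanishes for at most a $\lambda$ fraction of the $\alpha$. Hence $R_\alpha p$ is $\lambda$-biased when $\alpha$ and $p\in\{0,1\}^m$ are uniform [1].

Choose $\alpha,\beta$ independently, and let $R=[R_\alpha\ R_\beta]$. The *coset* of $x$ is $\{x\oplus Rp:p\in\{0,1\}^{2m}\}$. For a function $u$, we write $u_x(p)=u(x\oplus Rp)$.

Let $H=\{a:|\hat g(a)|>\theta\}$. By Parseval's identity, $|H|\le\theta^{-2}$ and $\sum_{a\in H}|\hat g(a)|\le1/\theta$. Put
$$u=g-\sum_{a\in H}\hat g(a)\chi_a .$$
Call $x$ *flat* if $|\widehat{u_x}(z)|\le\gamma$ for every $z$. Flatness depends only on the coset of $x$.

We need all the coefficients of $u_x$ to be small at once. This is the reason for using two independent matrices. The Cauchy–Schwarz argument below is the standard one for Gowers norms; compare [3].

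**Lemma 5** *If $\nu$ is $(4s,\lambda)$-faithful and $v$ is fixed, then*
$$\Pr_{\alpha,\beta,\;y\sim\nu}[\,y\oplus v\text{ is not flat}\,]\le2\theta^2/\gamma^4.$$

**Proof:** Let $M_x(p,q)=u(x\oplus R_\alpha p\oplus R_\beta q)$. A coefficient of $u_x$ has the form $\mathbf E_{p,q}[M_x(p,q)\chi_{z'}(p)\chi_{z''}(q)]$. By two applications of Cauchy–Schwarz, its fourth power is at most
$$B(x)=\mathbf E_{q,q'}\big(\mathbf E_p[M_x(p,q)M_x(p,q')]\big)^2 .$$

First let $x$ be uniform. Put $K=2/\theta$, so that $|u|\le K$, and define $u^e(x)=u(x)u(x\oplus e)$. Expanding the square and changing variables gives
$$\mathbf E_{\alpha,\beta,x}B(x)=\mathbf E_{e,e'}\mathbf E_x[u^e(x)u^e(x\oplus e')],$$
where $e=R_\alpha(p\oplus p')$ and $e'=R_\beta(q\oplus q')$ are independent and $\lambda$-biased. The right side equals
$$\mathbf E_e\sum_a\widehat{u^e}(a)^2\,\mathbf E_{e'}\chi_a(e')\le\mathbf E_e\,\widehat{u^e}(0)^2+\lambda K^4 .$$
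Also $\widehat{u^e}(0)=\sum_a\hat u(a)^2\chi_a(e)$ and $\sum_a\hat u(a)^2\le1$. Therefore
$$\mathbf E_e\widehat{u^e}(0)^2\le\sum_a\hat u(a)^4+\lambda\le\theta^2+\lambda.$$

Now fix $\alpha,\beta$. As a function of $y$, $B(y\oplus v)$ is an average of products of four shifts of $u$. Each product expands into functions $C\chi_a$, where $C$ is a product of at most four shifts of $g$. The coefficients of this expansion have total absolute value at most $K^4$. Replacing the uniform distribution by $\nu$ therefore adds at most $\lambda K^4$, so
$$\mathbf E_{\alpha,\beta,\,y\sim\nu}B(y\oplus v)\le\theta^2+3\lambda K^4=2\theta^2.$$
Markov's inequality completes the proof. □

### 4.2 The Algorithm

The first two steps of Figure 1 are Levin's algorithm with Goldreich's use of error-correcting codes, as presented in [4], but centered at $y$.

> **Input:** Membership oracle for $f$; a point $y$; field elements $\alpha,\beta$.
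>
> 1. Query the cosets of $y,\ y\oplus v_1,\dots,y\oplus v_t$. Compute the Fourier transforms of $g_y$ and of each $g_{y\oplus v_i}$.
> 2. For each $z$, form the word whose $i$th bit is 1 exactly when $\widehat{g_y}(z)\,\widehat{g_{y\oplus v_i}}(z)<0$. Decode it to $b_z\in\{0,1\}^n$, taking $b_z=0$ if decoding fails. Define $P_z(x)=\widehat{g_y}(z)\,\chi_{b_z}(x\oplus y)$.
>
> **Output:** A circuit that does the following on input $x$.
>
> 3. Find the lexicographically first point $x_0$ in the coset of $x$.
> 4. By deterministic linear programming, seek a function $\psi$ from this coset to $[0,1]$ with $|\widehat{\psi_{x_0}}(z)-P_z(x_0)|\le4\gamma$ for all $z$.
> 5. Return 0 if $\psi$ is found and $\psi(x)\ge1/2$. Otherwise return 1.

*Figure 1: The coset algorithm.*

**Theorem 6** *The algorithm of Figure 1 is deterministic and runs in time $\mathrm{poly}(n,s,1/\epsilon)$. If $\alpha,\beta$ are uniform and $y$ is drawn independently from a $(4s,\lambda)$-faithful distribution, then its expected error is at most $\epsilon$.*

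**Proof:** The time bound holds because a coset has at most $2^{2m}=\mathrm{poly}(n,s,1/\epsilon)$ points. Let $x$ be a uniform test point, and consider the following conditions:

- the map $a\mapsto a^TR$ is injective on $H$;
- $y$ is flat, and so are all but $\zeta t$ of the points $y\oplus v_i$;
- $x$ is flat.

Put $\xi=2\theta^2/\gamma^4$. By Lemma 5 and Markov's inequality, the probability that some condition fails is at most
$$\lambda|H|^2+2\xi+\xi/\zeta\le4\xi/\zeta\le\epsilon/2.$$
Assume that all three hold.

By injectivity, for each $z$ there are a number $c_z$ (possibly zero) and a vector $a_z$ such that
$$\widehat{g_{x'}}(z)=c_z\chi_{a_z}(x')+\widehat{u_{x'}}(z)\qquad\text{for all }x'.$$
Suppose $|c_z|>\gamma$. At a flat point $x'$, the left side then has the sign of $c_z\chi_{a_z}(x')$. Hence $b_z=a_z$, and $P_z$ is everywhere within $\gamma$ of $c_z\chi_{a_z}$. If instead $|c_z|\le\gamma$, then $|P_z|\le2\gamma$, and $P_z$ is within $3\gamma$ of $c_z\chi_{a_z}$. Since $x_0$ is flat, in both cases
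$$|P_z(x_0)-\widehat{g_{x_0}}(z)|\le4\gamma .$$

So $g$ itself satisfies the linear program. Every coefficient of the solution $\psi_{x_0}$ is therefore within $8\gamma$ of the corresponding coefficient of $g_{x_0}$.

For a term $T$ of $f$, the function $T_{x_0}$ is a product of factors $(1\pm\chi_z)/2$, so $L_1(T_{x_0})\le1$. Also $gT=0$ and $f\le\sum_TT$. Averaging (1) over the coset gives
$$\mathbf E|g-\psi|\le\mathbf E[g-\psi]+2\sum_T\mathbf E[(\psi-g)T]\le8\gamma+16s\gamma\le\epsilon/4 .$$
All points of the coset use the same $\psi$. The hypothesis thus errs on at most an $\epsilon/2$ fraction of each flat coset. □

### 4.3 Choosing the Shift

**Lemma 7** *Let $\mu\le\eta\le1$. Suppose every $2\mu$-biased distribution preserves the mean of every CNF with at most $s$ clauses to within $\eta$. Then every $\mu$-biased $\nu$ is $(s,4\eta)$-faithful.*

**Proof:** The case $a=0$ is immediate. For $a\ne0$, let $U$ be the uniform distribution, and consider the nonnegative measure
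$$\nu'=\tfrac12(1+\chi_a)\nu+\tfrac12(1-\chi_a)U.$$
Its total mass is within $\mu/2$ of 1, and $|\sum_x\nu'(x)\chi_b(x)|\le\mu$ for $b\ne0$. After normalization it is $2\mu$-biased. Hence $\sum_x\nu'(x)C(x)$ differs from $\mathbf EC$ by at most $\eta+\mu/2$. That difference equals
$$\tfrac12(\mathbf E_\nu C-\mathbf EC)+\tfrac12(\mathbf E_\nu[C\chi_a]-\mathbf E[C\chi_a]).$$
The first parenthesis has magnitude at most $\eta$, and the claim follows. □

**Theorem 8** *For every $\epsilon$, $s$-term DNF is learnable from non-adaptive membership queries in time $\mathrm{poly}(n,s,1/\epsilon)$ using $O(\log n+\log^2(s/\epsilon)\log\log(s/\epsilon))$ random bits.*

**Proof:** Use Theorem 6 with $\epsilon/8$ in place of $\epsilon$. The required $\lambda$ is $(\epsilon/s)^{O(1)}$, so Lemmas 1, 2 and 7 provide $y$ from the stated number of bits. Run Figure 1 for every pair $\alpha,\beta$ and take the majority vote. Its expected error is at most $\epsilon/4$, and Markov's inequality applies. □

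## 5 Learning DNF at Moderate Accuracy

The preceding algorithm estimates Fourier coefficients to within $\epsilon/s$, so it needs a very accurate generator even when $\epsilon$ is constant. We now remove this requirement.

Fix an integer $c\ge1$, on which constants in this section may depend. Let $w$ be the larger of $\lceil2\log(ns)\rceil$ and a sufficiently large constant. Set
$$\delta=w^{-c-1},\qquad\tau=\frac{\delta}{3w^2},\qquad k=\lceil\sigma\log w\rceil .$$
For this $k$ and $\delta$, the bound in Lemma 3 is $w^{O(\sigma\log(2+(c+1)/\sigma))}$. We choose the constant $0<\sigma\le1/2$ so that this is at most $\sqrt w$.

### 5.1 A Small Sample Space

Let $q$ be the least power of two that is at least $4w^2/\tau^4$. Assign to the variables distinct polynomials of degree below $w$ with 0–1 coefficients. Evaluating them at the points of $GF(q)$ gives a family $\Pi$ of $q$ maps $\pi:[n]\to[q]$. Two variables collide with probability at most $w/q$. Consequently,

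$$\Pr_\pi[\pi\text{ is not injective on }V]\le\tau\qquad\text{whenever }|V|\le w. \tag{2}$$

Let $\mathcal F$ consist of two kinds of functions on $\{0,1\}^q$: the DNFs of width at most $k$ with at most $\sqrt w$ terms, and the parities of at most $2k$ variables.

**Lemma 9** *In deterministic time $2^{o(w)}$ one can construct a multiset $A_0\subseteq\{0,1\}^q$ of size $w^{O(1)}$ such that $|\mathbf E_{A_0}F-\mathbf EF|\le\tau^2/2$ for all $F\in\mathcal F$.*

**Proof:** We use the method of conditional expectations. Note that $|\mathcal F|=2^{O(\sqrt w\log^2w)}$. Put $\rho=\tau^2/16$ and $L=\lceil\ln(2|\mathcal F|)/(4\rho^2)\rceil$. For independent uniform points $a_1,\dots,a_L$, the quantity
$$\sum_{F\in\mathcal F}\ \sum_{\pm}\ \prod_{i=1}^L\big(1\pm\rho(F(a_i)-\mathbf EF)\big)$$
has mean $2|\mathcal F|$. Each $F$ depends on $o(w)$ variables, so conditional means can be computed in time $2^{o(w)}$. Fix the bits one at a time without increasing the conditional mean.

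Every product is positive, so each ends up at most $2|\mathcal F|$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, each empirical mean errs by at most $\ln(2|\mathcal F|)/(\rho L)+4\rho\le8\rho=\tau^2/2$. □

Let $A=\Pi\times A_0$, so that $|A|=w^{O(1)}$. Given a block of variables $B\subseteq[n]$, we regard $(\pi,a)\in A$ as the assignment $(a_{\pi(i)})_{i\in B}$.

### 5.2 Extending Labels Across One Block

Suppose $Y\subseteq A$ is a set of points believed to be negative. Valiant's algorithm would keep every narrow term that misses $Y$. We cannot afford to list $n^k$ terms, so we first locate the few variables that matter.

**Lemma 10** *Given $B$ and any $Y\subseteq A$, one can compute in deterministic time $\mathrm{poly}(n)2^{o(w)}$ a DNF $D_Y$ on the variables of $B$ such that:*

*(a) if $T$ is a term on $B$ of width at most $k$ and no point of $Y$ satisfies $T$, then $T\le D_Y$;*

*(b) $\mathbf E[1-D_Y]\ge|Y|/|A|-4\delta$.*

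**Proof:** Write $Y$ also for its indicator function. Call a set $S\subseteq[q]$ with $|S|\le k$ *heavy for $\pi$* if $|\mathbf E_{a\in A_0}[Y(\pi,a)\chi_S(a)]|\ge\tau$. Suppose $N$ sets are heavy for $\pi$. Summing their parities with the appropriate signs and applying Cauchy–Schwarz gives
$$N\tau\le\sqrt{N+N^2\tau^2/2}.$$
Hence $N\le2/\tau^2$. The union $J_\pi$ of the heavy sets therefore has size at most $\ell=2k/\tau^2$.

Let $J=\{i\in B:\Pr_\pi[\pi(i)\in J_\pi]\ge\tau\}$. By Cauchy–Schwarz and the collision bound,
$$|J|\tau\le\mathbf E_\pi\sum_{j\in J_\pi}|J\cap\pi^{-1}(j)|\le\sqrt{\ell\,\big(|J|+|J|^2w/q\big)} .$$
Since $\ell w/q\le\tau^2/2$, we obtain $|J|\le2\ell/\tau^2=w^{O(1)}$.

Define $D_Y$ to be the disjunction of all terms $T'$ on $J$ that have width at most $k$ and satisfy $\mathbf E_A[YT']\le\delta/w$. The empty term is allowed. Finding the heavy sets and these terms requires enumerating only $w^{O(k)}=2^{o(w)}$ candidates.

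*Part (a).* Let $V\subseteq B$ have size at most $k$ and contain some $i\notin J$. For all but a $2\tau$ fraction of the maps $\pi$, the map is injective on $V$ and $\pi(i)\notin J_\pi$. For these maps, $\pi(V)$ is not heavy. Hence
$$|\mathbf E_A[Y\chi_V]|\le3\tau .$$
Now let $T$ be as in (a). Let $T'$ consist of its literals on $J$, and let $j$ be the number of its other literals. The function $T'-2^jT$ has $L_1$-norm at most $2^k\le w$, and its Fourier expansion involves only sets $V$ of the kind just considered. As $\mathbf E_A[YT]=0$, it follows that $\mathbf E_A[YT']\le3\tau w=\delta/w$. So $T\le T'\le D_Y$.

*Part (b).* By Lemma 3, $D_Y$ has a subformula $D'$ with at most $\sqrt w$ terms and $\mathbf ED'\ge\mathbf ED_Y-\delta$. It involves at most $w$ variables. By (2) and Lemma 9,
$$\mathbf E_AD'\ge\mathbf ED'-2\tau\ge\mathbf ED_Y-3\delta .$$
On the other hand,
$$\mathbf E_AD'\le\mathbf E_A[1-Y]+\mathbf E_A[YD']\le1-|Y|/|A|+\delta .$$
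Together these prove (b). □

### 5.3 The Algorithm

Let $b$ be the least power of two that is at least $e\,2^{(c+1)/\sigma}w/k$. Thus $b=O(w/\log w)$.

We partition the variables into blocks $B_1,\dots,B_b$ as follows. Apply a random $\pi\in\Pi$, then a random polynomial of degree below $k$ over $GF(q)$, and keep the first $\log b$ bits. There are only $2^{O(\log^2w)}$ choices in all.

Call a term *balanced* if it has at most $k$ literals in each block. By (2) and $k$-wise independence, a term of width at most $w$ is unbalanced with probability at most

$$\tau+b\binom wkb^{-k}\le\tau+b\delta. \tag{3}$$

In Figure 2, an element of $A^b$ is read as an assignment to all the variables, one component per block. The function $G_j$ is defined on $\{0,1\}^{B_1}\times\dots\times\{0,1\}^{B_j}\times A^{b-j}$.

> **Input:** Membership oracle for $f$; a point $y$; blocks $B_1,\dots,B_b$.
>
> 1. For every $z\in A^b$, query and store $G_0(z)=g(z\oplus y)$.
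> 2. For $j=1,\dots,b$, define
> $$G_j(x_1,\dots,x_j,z_{j+1},\dots,z_b)=1-D_Y(x_j),$$
> where $D_Y$ is given by Lemma 10 for the block $B_j$ and the set
> $$Y=\{z_j\in A:G_{j-1}(x_1,\dots,x_{j-1},z_j,\dots,z_b)=1\}.$$
>
> **Output:** A circuit for $h(x)=1-G_b(x\oplus y)$.

*Figure 2: The grid algorithm.*

**Theorem 11** *The algorithm of Figure 2 is deterministic and runs in time $\mathrm{poly}(n,s)$. If the blocks are chosen as above and $y$ is drawn independently from an $(s,\eta)$-generous distribution, then its expected error is at most $\eta+w^{-c}$.*

**Proof:** There are $|A|^b=2^{O(w)}$ queries. To evaluate $G_b(x_1,\dots,x_b)$, tabulate $G_j(x_1,\dots,x_j,\cdot)$ for $j=1,\dots,b$ in turn. Stage $j$ makes $|A|^{b-j}$ calls to Lemma 10. Hence the output circuit can be built in polynomial time.

We claim that, for each balanced term $T$ of $f$, every $G_j$ vanishes at all arguments satisfying the shifted term $T(\cdot\oplus y)$. This is clear for $G_0$. For the inductive step, take an argument of $G_j$ that satisfies the shifted term. By induction, no point of the corresponding set $Y$ satisfies the part of that term lying in $B_j$. Lemma 10(a) then gives $D_Y(x_j)=1$, which proves the claim. Thus $h=1$ on every balanced term.

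Let $\rho$ be the fraction of inputs that satisfy $f$ but no balanced term. Terms wider than $w$ account for at most $s2^{-w}\le2^{-w/2}$ of the inputs. For every other positive input, fix one term of width at most $w$ that it satisfies, and apply (3). Averaging over the blocks, we get
$$\mathbf E\rho\le2^{-w/2}+\tau+b\delta\le3b\delta .$$

Next, averaging Lemma 10(b) over the other arguments gives $\mathbf EG_j\ge\mathbf EG_{j-1}-4\delta$. Applying (1) with $\psi=1-h$, we obtain
$$\mathrm{err}(h)\le\mathbf Eg-\mathbf EG_0+4b\delta+2\rho .$$
For each fixed $z$, the function $y\mapsto g(z\oplus y)$ is a CNF with at most $s$ clauses. So the mean of $\mathbf EG_0$ over $y$ is at least $\mathbf Eg-\eta$. The expected error is therefore at most $\eta+10b\delta\le\eta+w^{-c}$. □

### 5.4 Choosing the Shift

Lemma 2 costs about $\log^2s$ bits even for constant $\eta$, so we prove the one-sided bound that we need. As in the work of Bazzi [2], Razborov [23] and De et al. [5], we place a polynomial of small $L_1$-norm below the CNF. We build it from a smooth truncation of the Fourier expansion, using the classical cutoff obtained by convolving intervals.

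**Lemma 12** *Let $\eta\le1/2$ and $\ell=\lceil\log(s/\eta)\rceil$. For some $\lambda$ with*
$$\log(1/\lambda)=O\big(\ell\log \ell\,(\log(1/\eta)+\log^2\ell)\big),$$
*every $\lambda$-biased distribution is $(s,4\eta)$-generous.*

**Proof:** Shorten each long clause to $\ell$ literals. The resulting CNF $C$ lies below the original one, and its mean is smaller by at most $\eta$. Take an integer $d=O(\ell(\log(1/\eta)+\log^2\ell))$ with a sufficiently large constant. By Lemma 4,
$$\sum_{|S|>d}\hat C(S)^2\le\eta^2.$$

*The cutoff.* Let $X=X_1+\dots+X_\ell$, where the $X_i$ are independent and $X_i$ is uniform on $\{1,\dots,\lceil16\sqrt{\ell d}/i\rceil\}$. Then
$$X\le\ell+16\sqrt{\ell d}\,(1+\ln\ell)\le d.$$
For integers $m$, put $\phi(m)=\Pr[X\ge m-d]$. This equals 1 for $m\le d$ and 0 for $m>2d$.

Define $\nabla\phi(m)=\phi(m-1)-\phi(m)$. The function $\phi$ is the convolution of a step function with the laws of the $X_i$. Applying $\nabla$ to the law of $X_i$ gives a sequence whose absolute values sum to at most $i/(8\sqrt{\ell d})$. Hence, for $1\le j\le\ell$,

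$$|\nabla^j\phi(m)|\le\frac{j!}{(8\sqrt{\ell d})^{j}}\le1,\qquad\text{and }\nabla^j\phi(m)=0\text{ unless }d<m\le3d. \tag{4}$$

*An identity at rejected points.* For $|U|\le\ell$, define
$$r_U=\sum_{S\supseteq U}\nabla^{|U|}\phi(|S|)\,\hat C(S)\chi_S,\qquad r=r_\emptyset .$$
Suppose $C(x)=0$, and let $V$ be the set of variables of a clause that $x$ violates. Since $\sum_j\binom ij\nabla^j\phi(m)=\phi(m-i)$, we have
$$\sum_{U\subseteq V}r_U(x)=\sum_S\phi(|S\setminus V|)\hat C(S)\chi_S(x)=\sum_{S'\cap V=\emptyset}\phi(|S'|)\chi_{S'}(x)\sum_{U\subseteq V}\hat C(S'\cup U)\chi_U(x).$$
The inner sum on the right is a Fourier coefficient of $C$ with the variables of $V$ fixed as in $x$. That restriction is identically zero. Therefore
$$r(x)=-\sum_{\emptyset\ne U\subseteq V}r_U(x).$$
The reciprocals of the weights $2^{|U|}\binom{\ell}{|U|}$ sum to at most 1 over these sets $U$. By Cauchy–Schwarz,

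$$C(x)=0\quad\Longrightarrow\quad r(x)^2\le Z(x):=\sum_{j=1}^{\ell}2^j\binom\ell j\sum_{U\subseteq[n],\,|U|=j}r_U(x)^2. \tag{5}$$

The polynomial $Z$ does not depend on which clause is violated. By Parseval's identity and (4),
$$\mathbf EZ=\sum_S\hat C(S)^2\sum_{j=1}^\ell2^j\binom\ell j\binom{|S|}j\big(\nabla^j\phi(|S|)\big)^2\le\sum_{|S|>d}\hat C(S)^2\sum_{j\ge1}\Big(\frac6{64}\Big)^j\le\eta^2 .$$

*The lower polynomial.* Let
$$p=2r-r^2-\eta-Z/\eta.$$
Then $p\le1$ everywhere. Where $C=0$, inequality (5) gives $2r\le\eta+r^2/\eta\le\eta+Z/\eta$, so $p\le0$. Thus $p\le C$. Since $\mathbf Er=\mathbf EC$ and $\mathbf Er^2\le\mathbf EC$, we also have $\mathbf Ep\ge\mathbf EC-2\eta$.

Finally, (4) and Lemma 4 give
$$\sum_UL_1(r_U)\le2^{3d}\sum_{|S|\le3d}|\hat C(S)|\le\ell^{O(d)}.$$
The weights in $Z$ are at most $4^\ell$, and $1/\eta\le2^\ell$. Hence $L_1(p)\le\ell^{O(d)}$. For a suitable $\lambda=\ell^{-O(d)}$, every $\lambda$-biased $\nu$ therefore satisfies
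$$\mathbf E_\nu C\ge\mathbf E_\nu p\ge\mathbf Ep-\lambda L_1(p)\ge\mathbf EC-3\eta .$$
Adding the loss from shortening the clauses proves the lemma. □

**Theorem 13** *Fix $c$, and let $\epsilon\ge(\log s)^{-c}$. Then $s$-term DNF is learnable from non-adaptive membership queries*

*(a) in time $\mathrm{poly}(n,s)$, using $O(\log n+\log s\,(\log\log s)^3)$ random bits;*

*(b) deterministically, in time $\mathrm{poly}(n)\,s^{O((\log\log s)^3)}$.*

**Proof:** Lemmas 1 and 12 provide an $(s,\epsilon/16)$-generous point $y$ from the stated number of bits. Use Theorem 11 with $c+1$ in place of $c$. The expected error over $y$ and the blocks is then at most $\epsilon/8$.

For (a), take the majority vote over all choices of the blocks and apply Markov's inequality. For (b), take the majority vote over all choices of the blocks and all seeds for $y$. □

## 6 Lower Bounds

Both learners depend on a point that is pseudorandom for the target. We first show that some use of the target's structure is necessary.

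**Theorem 14** *Suppose an algorithm uses $r$ random bits, makes at most $Q$ queries, and outputs at most $Q$ Fourier indices, where $Q2^r\le2^n/8$. Then some $F:\{0,1\}^n\to\{-1,1\}$ has exactly one coefficient of magnitude at least $1/2$, and the algorithm never outputs its index.*

**Proof:** Run the algorithm on every seed, answering all queries with 1. Choose an index $a$ that is never output. Let $F=1$ at all queried points and $F=\chi_a$ elsewhere. Then $\hat F(a)\ge3/4$, and every other coefficient has magnitude at most $1/4$. The runs on $F$ are exactly the runs just considered. □

For threshold $1/2$, the algorithm in Figure 5 of [4] uses $O(\log n)$ random bits and $O(n)$ queries. Its guarantee for arbitrary functions therefore cannot hold. The gap lies between Claim 11 and Lemma 10 of that paper. The claim bounds the dependence between sample points one pair of values at a time, whereas the lemma needs a bound after summing over exponentially many such pairs.

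Next we give a partial converse to our reductions.

**Theorem 15** *Suppose a learner for $s$-term DNF uses $r$ random bits and $Q$ queries. Let $W$ be the set of at most $Q2^r$ points that it queries when the target is the constant 1. Then $W$ contains a satisfying assignment of every CNF $C$ with at most $s$ clauses and $\mathbf EC>2\epsilon$.*

**Proof:** Otherwise the learner behaves identically on the targets 1 and $1-C$. Some seed succeeds on both, which forces $\mathbf EC\le2\epsilon$. □

Making Theorem 13(b) polynomial would thus give explicit polynomial-size hitting sets for dense CNFs. Conversely, by Theorem 11, explicit generous distributions of polynomial support size would suffice.

The exponent 2 in Theorem 8 faces a similar obstacle. Suppose $O(\log n+\log^{2-\kappa}(s/\epsilon))$ bits sufficed in polynomial time, for some $0<\kappa<1$. Take $\epsilon=1/(8s)$, and let $\log s$ be a small constant times $n^{1/(2-\kappa)}$. Then $|W|\le2^{n-1}$.

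The complement of $W$ is decidable in time $2^{O(n)}$. It is not an OR of $s$ CNFs with $s$ clauses each, because one of these would have density at least $1/(2s)$ and would miss $W$. This would give a depth-three circuit lower bound of $2^{n^{1/2+\Omega(1)}}$. See [22, 16] for recent work on depth-three lower bounds.

## 7 Future Work

We have not obtained deterministic polynomial time. By Theorems 6 and 11, a suitable generator with logarithmic seed length would give it with no further work on the learner. Would a hitting set be enough?

Theorem 13 stops at inverse polylogarithmic error. A natural goal is polynomial time with $O(\log n)+\tilde O(\log(s/\epsilon)\log(1/\epsilon))$ random bits for all $\epsilon$, which would connect our two bounds.

Finally, the polynomials bounding our time and queries have large degree, and in Section 5 the degree depends on $c$. We do not know whether so little randomness is compatible with the time and query bounds of [4, 6].
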